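# Partitioned Symplectic Proximal Point Algorithm for Saddle Point Problems: Only the Mean Parameter Matters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Symplectic Proximal Point Algorithm of Yuan and Zhang has two parameters $r$ and $C$, and it is known to be accelerated when $0<C<r-1$. Many of its applications are saddle point problems, whose variable has a primal and a dual block. We ask whether the restriction on $C$ is needed in both blocks. Giving the blocks separate parameters $C_1,C_2>0$, we prove that the squared residual is $O(1/k^2)$ on all convex-concave problems if and only if $C_1+C_2\le 2(r-1)$. The iterates converge weakly throughout this triangle, and the rate is $o(1/k^2)$ in its interior. Thus one block may be left unaccelerated, or may even use a parameter for which the original algorithm is unstable. The zero-sum structure is essential: for monotone two-player games the exact condition is $\max\{C_1,C_2\}\le r-1$. The convergence results extend to the extra-gradient, optimistic gradient and primal-dual hybrid gradient methods. In particular, one player can enforce the accelerated last-iterate rate while the opponent runs an unmodified algorithm.

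## 1 Introduction

Constrained optimization problems and zero-sum games are commonly solved as convex-concave saddle point problems. The standard first-order methods for them are exact or approximate forms of the proximal point algorithm (PPA). Examples are the primal-dual hybrid gradient method (PDHG) [9] and the extra-gradient and optimistic gradient methods [17].

The worst-case squared residual of the PPA is of order $1/k$ [12]. The same holds for the extra-gradient and optimistic gradient methods, already on bilinear problems [10, 11]. Halpern's anchoring improves this to $O(1/k^2)$ for the PPA [13, 15] and for both gradient methods [16, 22]. This order is optimal in the worst case for gradient methods [22].

Discretizations of ordinary differential equations (ODEs) give the rate $o(1/k^2)$ together with weak convergence. This approach led to the Fast OGDA and Fast K-M methods [5, 6, 7], to the Symplectic Proximal Point Algorithm (SPPA) of Yuan and Zhang [1], and to its extra-gradient and adaptive variants [23, 24]. All these accelerated methods apply the same correction to every coordinate, and their residual estimates do not use the saddle function.

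### 1.1 Existing Results

Let $\mathcal H=\mathcal H_1\times\mathcal H_2$ be a product of real Hilbert spaces. Superscripts on vectors denote blocks, so $x=(x^1,x^2)$. Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone with $\mathrm{zero}(A)\neq\emptyset$, and let $J_A=(I+A)^{-1}$.

We call $A$ a *saddle operator* if there is a function $L:\mathcal H\to[-\infty,\infty]$ such that, whenever $g\in A(x)$, the value $L(x)$ is finite and

$$L(u,x^2)\ge L(x)+\langle g^1,u-x^1\rangle,\qquad L(x^1,v)\le L(x)-\langle g^2,v-x^2\rangle\qquad\forall u,v. \tag{1}$$

The operator $\partial_1L\times\partial_2(-L)$ of a closed proper convex-concave function is of this kind [19], and its zeros are the saddle points of $L$.

Put $\theta_k=k/(k+r)$. Starting from $z_0=x_0$, the SPPA is

$$\tilde x_{k+1}=\theta_kx_k+(1-\theta_k)z_k,\qquad x_{k+1}=J_A(\tilde x_{k+1}),\qquad z_{k+1}=z_k+\frac Cr(x_{k+1}-\tilde x_{k+1}). \tag{2}$$

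For $0<C\le r-1$, it is proved in [1] that the residual $g_k=\tilde x_k-x_k\in A(x_k)$ satisfies

$$\|g_k\|^2\le\frac{r^2(r-1)^2}{C(r-1-C)k^2+Cr(r-1)k}\,\mathrm{dist}(x_0,\mathrm{zero}(A))^2. \tag{3}$$

If $C<r-1$, then also $\|g_k\|^2=o(1/k^2)$ and the iterates converge weakly.

Some methods do treat the two blocks differently. Nesterov's smoothing [18] regularizes one block and accelerates the other. The accelerated PDHG of [9] and the one-sided methods of [14] exploit strong convexity or the conditioning of a bilinear coupling. Closest in spirit to our question, Abe et al. [2] perturb the payoff of only one player in a bilinear game over polytopes. They obtain linear convergence of that player's strategy, with constants that depend on the game. Our bounds concern the full residual of an arbitrary convex-concave problem, with constants independent of the problem.

We use three classical facts.

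**Proposition 1** (Opial; [3, Lemma 2.47]). *Let $D\subset\mathcal H$ be nonempty. If $\|z_k-x\|$ converges for each $x\in D$ and all weak sequential cluster points of $\{z_k\}$ lie in $D$, then $\{z_k\}$ has a weak limit in $D$.*

**Proposition 2** ([3, Proposition 20.38]). *If $A$ is maximally monotone, $g_k\in A(x_k)$, $x_k\rightharpoonup x$ and $g_k\to0$, then $0\in A(x)$.*

**Proposition 3** (Bernstein; [4, Theorem 11.1.2]). *If $\phi$ is entire of exponential type at most $1$ and $|\phi|\le M$ on $\mathbb R$, then $|\phi^{(n)}|\le M$ on $\mathbb R$ for all $n$.*

### 1.2 Our Motivations and Contributions

For $C=r$, (2) gives $z_k=x_k$ and reduces to the PPA. So $r-C$ measures the damping that the SPPA adds, and (3) asks for at least one unit of it. The first test problem of [1] is a harmonic oscillator. An oscillator comes to rest when only its momentum is damped, because energy passes back and forth between its two coordinates. This suggests a question: *on a general saddle point problem, does each block need its own unit of damping?*

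To study it, let $\mathbf Cx=(C_1x^1,C_2x^2)$ with $r,C_1,C_2>0$.

> **Algorithm 1: Partitioned SPPA**
>
> Choose $x_0$ and set $z_0=x_0$. For $k=0,1,\dots$:
>
> 1. $\tilde x_{k+1}=\theta_kx_k+(1-\theta_k)z_k$;
> 2. $x_{k+1}=J_A(\tilde x_{k+1})$;
> 3. $z_{k+1}=z_k+r^{-1}\mathbf C(x_{k+1}-\tilde x_{k+1})$.

If $C_i=r$, then $z^i_k=x_k^i$ and $\tilde x^i_{k+1}=x^i_k$. Block $i$ is then not accelerated, and $z^i$ need not be stored.

We say that Algorithm 1 has the *accelerated rate* on a class of operators if $\|\tilde x_k-x_k\|^2\le c\,\mathrm{dist}(x_0,\mathrm{zero}(A))^2/k^2$ throughout the class, with $c$ depending only on $r,C_1,C_2$. Our results are as follows.

**The exact region.** Algorithm 1 has the accelerated rate on saddle operators if and only if

$$C_1+C_2\le2(r-1) \tag{4}$$

(Theorems 1 and 5). Under (4) the iterates converge weakly, and under strict inequality the rate is $o(1/k^2)$ (Theorems 3 and 4). For $r>2$ the region contains $C_2=r$, $0<C_1\le r-2$. It also contains points with $C_2>r$, although (2) can have unbounded iterates for every $C>r$.

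**The role of the saddle function.** On monotone two-player games that need not be zero-sum, the exact condition is $\max\{C_1,C_2\}\le r-1$ (Theorem 6).

**Explicit methods.** Write $p_k=\tilde x_k-x_k$ for $k\ge1$. The *inexact version* of Algorithm 1 replaces step 2 by the choice of any $x_{k+1}$ and $g_{k+1}\in A(x_{k+1})$ with

$$\|g_{k+1}-p_{k+1}\|^2\le\sigma_1\|p_{k+1}-g_k\|^2+\sigma_2\|g_k-p_k\|^2. \tag{5}$$

Here $\sigma_1,\sigma_2\ge0$, $\sigma_1+\sigma_2<1$, and $g_0=p_0$ is arbitrary. The exact algorithm is the case $g_k=p_k$, $g_0=0$. Criterion (5) is a relative error rule in the spirit of [20], but it compares the error with the change of the residual. The rates and the weak convergence persist under (5). Section 4 applies this to the extra-gradient method, the optimistic gradient method and PDHG.

The main tool is the value of $L$ itself, which we add to the Lyapunov function of [1]. It moves dissipation from one block to the other. The device is related to the virial theorem, to the mixed potentials of Brayton and Moser [8], and to the cross terms used in hypocoercivity [21].

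## 2 Continuous Time Perspective

In Sections 2 and 3, $A$ is a saddle operator and (4) holds, so $r>1$. Exchanging the blocks and replacing $L$ by $-L$ if necessary, we assume $C_1\le C_2$. We fix an arbitrary $x^*\in\mathrm{zero}(A)$ and translate so that $x^*=0$ and $L(x^*)=0$. Define

$$\begin{gathered}\gamma=\frac{C_2-C_1}2,\qquad\delta=r-1-\frac{C_1+C_2}2,\qquad\rho=(r-1)(r+\gamma),\\ \alpha_1=\frac{r\rho}{C_1},\qquad\alpha_2=\frac{r(\rho+\gamma)}{C_2},\qquad\beta=\frac{\gamma r(2r-1)}{r-C_1}.\end{gathered} \tag{6}$$

Then $\rho+\gamma=r(r-1+\gamma)$ and

$$C_1=r-1-\delta-\gamma,\qquad C_2=r-1-\delta+\gamma,\qquad\delta\ge0,\qquad0\le\gamma<r-1. \tag{7}$$

The following lemma contains everything that the discrete proofs need to know about $L$.

**Lemma 1.** *If $g\in A(x)$ and $h\in A(y)$, then*

$$L(y)-L(x)\ge\langle g^1,y^1-x^1\rangle-\langle h^2,y^2-x^2\rangle. \tag{8}$$

*In particular,*

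$$-\langle g^2,x^2\rangle\le L(x)\le\langle g^1,x^1\rangle. \tag{9}$$

*Proof.* By (1), $L(x)+\langle g^1,y^1-x^1\rangle\le L(y^1,x^2)\le L(y)+\langle h^2,y^2-x^2\rangle$. This is (8). Taking either point to be $x^*=0$ gives (9). ∎

The mechanism is easiest to see in the ODE

$$\dot X=\frac rt(Z-X)-A(X),\qquad\dot Z=-\frac1r\mathbf CA(X). \tag{10}$$

This is the system of [1] with $\mathbf C$ in place of $C$ and one lower-order term removed. The next lemma explains the constants (6). It is not used later.

**Lemma 2.** *Let $L$ be twice continuously differentiable and let $(X,Z)$ solve (10) on an interval in $(0,\infty)$. Put $G=A(X)$, $E=X-Z$ and*

$$\mathcal E(t)=\frac{t^2}2\|G\|^2+rt\langle G,E\rangle+\frac{\alpha_1}2\|Z^1\|^2+\frac{\alpha_2}2\|Z^2\|^2+\frac\beta2\|E^1\|^2-\gamma tL(X).$$

*Then $\dot{\mathcal E}\le-\delta t\|G\|^2-\rho\langle G,X\rangle\le0$.*

*Proof.* The first two terms of $\mathcal E$ have derivative

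$$-t^2\langle\dot G,\dot X\rangle-r(r-1)\langle G,E\rangle-(\delta+\gamma)t\|G^1\|^2-(\delta-\gamma)t\|G^2\|^2. \tag{11}$$

The last term has the wrong sign when $C_2>r-1$. However, $G=(\nabla_1L,-\nabla_2L)$, so

$$\frac{\mathrm d}{\mathrm dt}\big(tL(X)\big)=L(X)-t\|G^1\|^2+t\|G^2\|^2-r\langle G^1,E^1\rangle+r\langle G^2,E^2\rangle. \tag{12}$$

Subtracting $\gamma$ times (12) from (11) gives both blocks the coefficient $-\delta t$. The remaining three terms of $\mathcal E$ have derivative

$$-\rho\langle G^1,Z^1\rangle-(\rho+\gamma)\langle G^2,Z^2\rangle-\gamma(2r-1)\langle G^1,E^1\rangle-\frac{\beta r}t\|E^1\|^2.$$

Altogether,

$$\dot{\mathcal E}=-\delta t\|G\|^2-\rho\langle G,X\rangle-t^2\langle\dot G,\dot X\rangle-\gamma\big(L(X)+\langle G^2,X^2\rangle\big)-\frac{\beta r}t\|E^1\|^2.$$

Every term is non-positive, by monotonicity and (9). ∎

## 3 Partitioned Symplectic Proximal Point Algorithm

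Unless stated otherwise, the sequences in this section come from the inexact version of Algorithm 1, which includes the exact one. No smoothness is assumed. With $e_k=x_k-z_k$ we have

$$x_{k+1}=x_k-(1-\theta_k)e_k-p_{k+1},\qquad z_{k+1}=z_k-r^{-1}\mathbf Cp_{k+1}. \tag{13}$$

For $g\in\mathcal H$ let

$$P_k(g)=\frac{k(k+r)}2\|g\|^2+rk\langle g,e_k\rangle,\qquad Q_k(g)=P_k(g)+\frac{\alpha_1}2\|z_k^1\|^2+\frac{\alpha_2}2\|z_k^2\|^2+\frac\beta2\|e_k^1\|^2.$$

Our Lyapunov function is

$$\mathcal E(k)=Q_k(g_k)-\gamma kL(x_k), \tag{14}$$

where $kL(x_k)$ means $0$ for $k=0$. For $\gamma=0$ it is $r^2$ times the function used in [1]. We first bound it from below.

**Lemma 3.** *Let $\Lambda z=((r+\gamma)z^1,rz^2)$. For all $k\ge0$,*

$$\mathcal E(k)\ge\frac12\Big(\frac{\delta k^2}{r-1+\gamma}+rk\Big)\|g_k\|^2+rk\langle g_k,x_k\rangle, \tag{15}$$

$$\mathcal E(k)\ge\frac14\|kg_k-\Lambda z_k\|^2. \tag{16}$$

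*Proof.* We omit the index $k$. Put

$$w=rz+\gamma(x^1,0)=\Lambda z+\gamma(e^1,0),\qquad\kappa=1-\frac\delta{r-1+\gamma}\in(0,1],\qquad\beta_0=\frac{\gamma r(r-1)}{r-C_1}.$$

We have $r^2/\alpha_2=\kappa$ and

$$\frac{(r+\gamma)^2}{\alpha_1}+\frac{\gamma(r-C_1)}{r(r-1)}=\frac{C_1+\gamma}{r-1}=1-\frac\delta{r-1}\le\kappa.$$

The second summand is $\gamma^2/\beta_0$ when $\gamma>0$. Hence the Cauchy–Schwarz inequality gives

$$\|w\|^2\le\kappa\big(\alpha_1\|z^1\|^2+\alpha_2\|z^2\|^2+\beta_0\|e^1\|^2\big).$$

Also $\beta-\beta_0=\gamma r^2/(r-C_1)\ge\gamma^2$. With the upper bound in (9), we obtain

$$\mathcal E(k)\ge\frac{rk}2\|g\|^2+rk\langle g,x\rangle+\Big[\frac{k^2}2\|g\|^2-k\langle g,w\rangle+\frac1{2\kappa}\|w\|^2\Big]+\frac{\gamma^2}2\|e^1\|^2.$$

The bracket is at least $\frac12(1-\kappa)k^2\|g\|^2$, which proves (15). It is also at least $\frac12\|kg-w\|^2$. Since $k\langle g,x\rangle\ge0$ and $\|kg-\Lambda z\|^2\le2\|kg-w\|^2+2\gamma^2\|e^1\|^2$, (16) follows. ∎

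For $\delta=0$, (15) does not control $k^2\|g_k\|^2$. The next lemma recovers this control from (16). It uses only (13) and $r>1$.

**Lemma 4.** *Let $\lambda_1,\lambda_2\ge1$, and suppose that $\|jp_j^i-\lambda_iz^i_j\|\le B$ for $0\le j\le k$ and $i=1,2$. Then, for the same $j$ and $i$,*

$$\lambda_i\|z_j^i\|\le B,\qquad j\|p_j^i\|\le2B,\qquad\|x_j^i\|\le3B.$$

*Proof.* Fix $i$, and put $y_j=\lambda_iz^i_j$ and $q_j=y_j-jp_j^i$. For $j\ge1$ and $s_j=\lambda_iC_i/(rj)$, (13) gives $(1+s_j)y_j=y_{j-1}+s_jq_j$. Since $y_0=q_0$, each $y_j$ is a convex combination of $q_0,\dots,q_j$. This proves the first two bounds.

For $j<k$, the point $x^i_{j+1}$ is a convex combination of $x^i_j$ and $z^i_j-\frac{j+r}rp^i_{j+1}$. As $(j+r)/r\le j+1$, the third bound follows by induction. ∎

Next we compute the change of the quadratic part of (14).

**Lemma 5.** *Let $p=p_{k+1}$ and $d=x_{k+1}-x_k$. Then*

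$$\begin{aligned}Q_{k+1}(p)-Q_k(g_k)={}&-k(k+r)\Big[\langle p-g_k,d\rangle+\frac12\|p-g_k\|^2\Big]\\&+\gamma\big[k\langle p^1,d^1\rangle-k\langle p^2,d^2\rangle-\langle p^2,x_{k+1}^2\rangle\big]-\rho\langle p,x_{k+1}\rangle\\&-\delta k\|p\|^2-b_1\|p^1\|^2-b_2\|p^2\|^2-\frac\beta2(1-\theta_k^2)\|e_k^1\|^2,\end{aligned} \tag{17}$$

*where*

$$2b_1=r(r-1)+\gamma(2r-1-\gamma)+\delta(r+1-\gamma),\qquad2b_2=r(r-1)-\gamma^2+\delta(r+1+\gamma).$$

*Moreover, $2b_1-\gamma^2\ge r-1$ and $2b_2\ge r-1$.*

*Proof.* **Step 1: Identities in one block.** We work in one block, drop its superscript, and write $C$ for its parameter. Put $m=x_{k+1}-z_k=\theta_ke_k-p$. By (13),

$$e_{k+1}=\theta_ke_k-\frac{r-C}rp,\qquad(k+1)e_{k+1}-ke_k=-(r-1)m+\Big(\frac{C(k+1)}r-k-r\Big)p. \tag{18}$$

Expanding squares gives

$$\frac r{2C}\big(\|z_{k+1}\|^2-\|z_k\|^2\big)=\langle p,m\rangle-\langle p,x_{k+1}\rangle+\frac C{2r}\|p\|^2, \tag{19}$$

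$$\frac12\big(\|e_{k+1}\|^2-\|e_k\|^2\big)=-\frac{1-\theta_k^2}2\|e_k\|^2-\frac{r-C}r\Big[\langle p,m\rangle+\frac{r+C}{2r}\|p\|^2\Big]. \tag{20}$$

Since $k(k+r)d=-k(k+r)p-rke_k$, we have

$$P_k(g_k)-P_k(p)=k(k+r)\big[\langle p-g_k,d\rangle+\tfrac12\|p-g_k\|^2\big].$$

Computing $P_{k+1}(p)-P_k(p)$ from (18), we get, as in [1],

$$\begin{aligned}P_{k+1}(p)-P_k(g_k)={}&-k(k+r)\Big[\langle p-g_k,d\rangle+\frac12\|p-g_k\|^2\Big]-r(r-1)\langle p,m\rangle\\&+\Big[(1+C-r)k+\frac{r+1}2+C-r^2\Big]\|p\|^2.\end{aligned} \tag{21}$$

Finally, $kd=-rm-(k+r)p$, so

$$-r\langle p,m\rangle=k\langle p,d\rangle+(k+r)\|p\|^2. \tag{22}$$

**Step 2: Adding the blocks.** The left side of (17) is the sum of (21) in both blocks, $\rho$ times (19) in block 1, $\rho+\gamma$ times (19) in block 2, and $\beta$ times (20) in block 1. In this sum $\langle p^1,m^1\rangle$ has coefficient $-r(r-1)+\rho-\gamma(2r-1)=-\gamma r$, and $\langle p^2,m^2\rangle$ has coefficient $\gamma r$. We eliminate both by (22).

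This produces all terms of (17) except the multiples of $\|p^1\|^2$ and $\|p^2\|^2$. Their coefficients are, respectively,

$$(1+C_1-r)k+\frac{r+1}2+C_1-r^2+\frac{\rho C_1-\gamma(2r-1)(r+C_1)}{2r}+\gamma(k+r),$$

$$(1+C_2-r)k+\frac{r+1}2+C_2-r^2+\frac{(\rho+\gamma)C_2}{2r}-\gamma(k+r).$$

By (7) these equal $-\delta k-b_1$ and $-\delta k-b_2$. The bounds on $b_1$ and $b_2$ follow from $\gamma<r-1$. ∎

The discrete counterpart of (12) comes from (8) and (9). For all $k\ge0$,

$$(k+1)L(x_{k+1})-kL(x_k)\ge k\langle g_k^1,d^1\rangle-k\langle g_{k+1}^2,d^2\rangle-\langle g^2_{k+1},x^2_{k+1}\rangle. \tag{23}$$

**Theorem 1.** *Let $A$ be a saddle operator and let (4) hold. For the exact Algorithm 1, $\mathcal E(k)$ is non-increasing, and for $k\ge1$*

$$\|g_k\|^2\le\min\Big\{\frac{32}{k^2},\ \frac{2(r-1+\gamma)}{\delta k^2+r(r-1+\gamma)k}\Big\}\,\mathcal E(0),\qquad\langle g_k,x_k-x^*\rangle\le\frac{\mathcal E(0)}{rk},$$

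*where $\mathcal E(0)=\frac12\sum_i\alpha_i\|(x_0-x^*)^i\|^2$. In addition,*

$$\sum_{k=0}^\infty\Big[\Big(\delta k+\frac{r-1}2\Big)\|g_{k+1}\|^2+\rho\langle g_{k+1},x_{k+1}-x^*\rangle\Big]\le\mathcal E(0).$$

*Proof.* Here $p=g_{k+1}$. Subtract $\gamma$ times (23) from (17), and use $k\langle p-g_k,d\rangle\ge0$. The result is

$$\begin{aligned}\mathcal E(k+1)-\mathcal E(k)\le{}&-\frac{k(k+r)}2\|p-g_k\|^2+\gamma k\langle p^1-g_k^1,d^1\rangle-\rho\langle p,x_{k+1}\rangle\\&-\delta k\|p\|^2-b_1\|p^1\|^2-b_2\|p^2\|^2-\frac\beta2(1-\theta_k^2)\|e_k^1\|^2.\end{aligned}$$

By Young's inequality, the first two terms add up to at most $\frac12\gamma^2\theta_k\|d^1\|^2$. Since $-d=p+(1-\theta_k)e_k$, convexity gives

$$\theta_k\|d^1\|^2\le\|p^1\|^2+\theta_k(1-\theta_k)\|e_k^1\|^2.$$

We have $\beta\ge\gamma^2$ and $1-\theta_k^2\ge\theta_k(1-\theta_k)$. With the bounds on $b_1,b_2$, this yields

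$$\mathcal E(k+1)-\mathcal E(k)\le-\Big(\delta k+\frac{r-1}2\Big)\|g_{k+1}\|^2-\rho\langle g_{k+1},x_{k+1}\rangle\le0.$$

Summation and (15) give every assertion except the bound $32\mathcal E(0)/k^2$. That bound follows from (16) and Lemma 4 with $B=2\sqrt{\mathcal E(0)}$. ∎

For $C_1=C_2$, the second entry of the minimum gives exactly (3). We now allow errors, and write $\varepsilon_k=g_k-p_k$.

**Theorem 2.** *Let $A$ be a saddle operator and let (4) and (5) hold. There is a constant $c$, depending only on $r,C_1,C_2,\sigma_1,\sigma_2$, such that for all $k$*

$$k\|g_k\|+k\|p_k\|+\|x_k-x^*\|+\|z_k-x^*\|\le c\big(\|x_0-x^*\|+\|g_0\|\big).$$

*Moreover,*

$$\sum_{k\ge1}\Big[k^2\|\varepsilon_k\|^2+\langle g_k,x_k-x^*\rangle+\delta k\|p_k\|^2+\frac\gamma k\|e_k^1\|^2\Big]<\infty. \tag{24}$$

*Proof.* Increasing $\sigma_1,\sigma_2$ slightly, we may assume that both are positive. The letter $c$ denotes constants that depend only on the five parameters. Put $R=\|x_0\|+\|g_0\|$, $p=p_{k+1}$ and $\varepsilon=\varepsilon_{k+1}$.

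**Step 1: The first iterations.** From $0\le\langle g_{k+1},x_{k+1}\rangle=\langle p+\varepsilon,\tilde x_{k+1}-p\rangle$ we get

$$\|p\|^2\le\|p\|\|\tilde x_{k+1}\|+\|\varepsilon\|\big(\|\tilde x_{k+1}\|+\|p\|\big).$$

By (5), $\|\varepsilon\|\le\sqrt{\sigma_1}\|p\|+\|g_k\|+\|\varepsilon_k\|$. Since $\sigma_1<1$, it follows that

$$\|p\|+\|\varepsilon\|\le c\big(\|\tilde x_{k+1}\|+\|g_k\|+\|\varepsilon_k\|\big).$$

By induction, for each fixed $k$ the vectors $x_k,z_k,g_k,p_k$ have norm at most $c_kR$, with $c_k$ depending only on $k$ and the parameters. By (9), $|L(x_k)|\le c_k^2R^2$ for $k\ge1$.

**Step 2: Estimating the difference.** Let $k\ge1$ and $N_k=k\|p\|+\|x_k\|+\|z_k\|$. By (13) and (18), the vectors $kd$, $x_{k+1}$ and $(k+1)e_{k+1}-ke_k$ have norm at most $cN_k$.

Monotonicity gives $-\langle p-g_k,d\rangle\le\langle\varepsilon,d\rangle$. Using $k(k+r)d=-k(k+r)p-rke_k$, we find

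$$\begin{aligned}&P_{k+1}(g_{k+1})-P_{k+1}(p)-k(k+r)\langle p-g_k,d\rangle\\&\quad\le\frac{(k+1)(k+1+r)}2\|\varepsilon\|^2+\big\langle\varepsilon,(2k+r+1)p+r[(k+1)e_{k+1}-ke_k]\big\rangle\\&\quad\le\frac{(k+1)(k+1+r)}2\|\varepsilon\|^2+c\|\varepsilon\|N_k.\end{aligned} \tag{25}$$

Now add (17) and (25), and subtract $\gamma$ times (23). The two expressions multiplied by $\gamma$ leave

$$\gamma k\langle p^1-g_k^1,d^1\rangle+\gamma\langle\varepsilon^2,kd^2+x_{k+1}^2\rangle.$$

Replacing $p$ by $g_{k+1}$ in $-\rho\langle p,x_{k+1}\rangle$ leaves $\rho\langle\varepsilon,x_{k+1}\rangle$. Therefore

$$\mathcal E(k+1)-\mathcal E(k)\le\frac{(k+1)(k+1+r)}2\|\varepsilon\|^2-\frac{k(k+r)}2\|p-g_k\|^2+c\big(\|p-g_k\|+\|\varepsilon\|\big)N_k-D_k, \tag{26}$$

where

$$D_k=\rho\langle g_{k+1},x_{k+1}\rangle+\delta k\|p\|^2+\frac\beta2(1-\theta_k^2)\|e_k^1\|^2\ge0.$$

**Step 3: Absorbing the errors.** Put $\sigma=\sigma_1+\sigma_2$, $\mu=\sigma_2/\sigma_1$, and

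$$\mathcal F(k)=\mathcal E(k)+\frac\mu2k(k+r)\|\varepsilon_k\|^2,\qquad M_k=\max_{j\le k}\mathcal F(j),\qquad T_k^2=\|p-g_k\|^2+\mu\|\varepsilon_k\|^2.$$

Then (5) says that $(1+\mu)\|\varepsilon\|^2\le\sigma T_k^2$. By (16), $\|jp_j-\Lambda z_j\|\le c\sqrt{M_k}$ for $j\le k$. Lemma 4 therefore gives

$$k\|g_k\|+k\|p_k\|+\|x_k\|+\|z_k\|\le c\sqrt{M_k}, \tag{27}$$

and hence $N_k\le kT_k+c\sqrt{M_k}$. Inserting this in (26) yields

$$\mathcal F(k+1)-\mathcal F(k)\le-\Big[\frac{k(k+r)-\sigma(k+1)(k+1+r)}2-ck\Big]T_k^2+cT_k\sqrt{M_k}-D_k.$$

The bracket is at least $(1-\sigma)k^2/4$ for $k\ge k_0$, where $k_0$ depends only on the parameters. For such $k$, Young's inequality gives

$$\mathcal F(k+1)-\mathcal F(k)\le\frac{cM_k}{k^2}-\frac{1-\sigma}8k^2T_k^2-D_k. \tag{28}$$

Thus $M_{k+1}\le(1+c/k^2)M_k$, and $\sup_kM_k\le cM_{k_0}\le cR^2$ by Step 1. Now (27) proves the first assertion. Since $\mathcal F\ge0$, summing (28) proves (24). ∎

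For the asymptotic results we need one more lemma. Its auxiliary sequence is a two-block version of the function $\mathcal G_1$ of [1], and it need not be non-negative.

**Lemma 6.** *Under the assumptions of Theorem 2, $\sum_{k\ge1}\|e_k\|^2/k<\infty$ and $e_k\to0$. For every $x^*\in\mathrm{zero}(A)$, the quantity $\sum_iC_i^{-1}\|(z_k-x^*)^i\|^2$ converges as $k\to\infty$.*

*Proof.* Let $\nu_i=r/(r-C_i)$ if $C_i\ne r$. If $C_i=r$, then $e^i_k=0$ for all $k$, and we set $\nu_i=1$. Define

$$\mathcal G(k)=\sum_i\Big[\frac r{2C_i}\|z_k^i\|^2+\frac{\nu_i}2\|e_k^i\|^2\Big].$$

By (19) and (20), with $m^i=-p^i$ when $C_i=r$,

$$\mathcal G(k+1)-\mathcal G(k)=-\langle p_{k+1},x_{k+1}\rangle-\frac12\|p_{k+1}\|^2-\frac{1-\theta_k^2}2\sum_i\nu_i\|e_k^i\|^2. \tag{29}$$

By Theorem 2, $\mathcal G$ is bounded and $\sum\|p_k\|^2<\infty$. By (24) and the Cauchy–Schwarz inequality, $\sum\|\varepsilon_k\|<\infty$, so $\sum|\langle p_k,x_k\rangle|<\infty$. Hence the last term of (29) has bounded partial sums.

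Note that $1-\theta_k^2$ is of exact order $1/k$. If $\gamma=0$, then $\nu_1=\nu_2>0$, and so $\sum\|e_k\|^2/k<\infty$. If $\gamma>0$, then $\sum\|e_k^1\|^2/k<\infty$ by (24). Since $\nu_2\ne0$, the series for $e^2_k$ converges as well. In both cases (29) shows that $\mathcal G(k)$ converges.

By (18) and Theorem 2, $\|e_{k+1}-e_k\|\le c'/k$ for some $c'>0$. If $\|e_n\|\ge\eta>0$, then $\|e_k\|\ge\eta/2$ for $n\le k\le(1+\eta/(2c'))n$. These indices contribute at least a fixed positive amount to $\sum\|e_k\|^2/k$, so there are only finitely many such $n$. Thus $e_k\to0$, and the last assertion follows from the convergence of $\mathcal G$. ∎

**Theorem 3** ($o(1/k^2)$ convergence rate). *Under the assumptions of Theorem 2, if $C_1+C_2<2(r-1)$, then $k^2\|g_k\|^2\to0$ and $k\langle g_k,x_k-x^*\rangle\to0$.*

*Proof.* Add (21) over both blocks and use (25). For $k\ge1$ this gives

$$P_{k+1}(g_{k+1})-P_k(g_k)\le c\Big(k^2\|\varepsilon_{k+1}\|^2+\|\varepsilon_{k+1}\|N_k+k\|p_{k+1}\|^2+\frac{\|e_k\|^2}k\Big).$$

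The right side is summable by Theorem 2 and Lemma 6, because $\delta>0$ and $N_k$ is bounded.

Since $k\|g_k\|$ is bounded and $e_k\to0$, we have $P_k(g_k)=\frac12k^2\|g_k\|^2+o(1)$. So $P_k(g_k)$ is bounded below, and therefore converges. Its limit is zero, because $\sum k\|g_k\|^2<\infty$ by (24). The second assertion follows since $\{x_k\}$ is bounded. ∎

**Theorem 4** (Weak convergence). *Under the assumptions of Theorem 2, $\{x_k\}$ and $\{z_k\}$ have a common weak limit in $\mathrm{zero}(A)$.*

*Proof.* Since $e_k\to0$ and $g_k\to0$, Proposition 2 shows that all weak sequential cluster points of $\{z_k\}$ are zeros of $A$. By Lemma 6, Proposition 1 applies in the equivalent Hilbert norm $(\sum_iC_i^{-1}\|z^i\|^2)^{1/2}$. Hence $\{z_k\}$ converges weakly to a zero, and $x_k=z_k+e_k$ has the same weak limit. ∎

## 4 Examples

The first two examples show that neither (4) nor the saddle structure can be dropped. The other two give explicit algorithms. We no longer assume (4) or $C_1\le C_2$. Let

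$$S=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

### 4.1 Matrix Example

Consider $L(u,v)=\omega uv$ on $\mathbb R\times\mathbb R$, so that $A=\omega S$. Let $g_k(\omega)$ be the residual of the exact Algorithm 1 started at $x_0=(1,0)$.

**Theorem 5.** *Let $r,C_1,C_2>0$ and $C_1+C_2>2(r-1)$. Then*

$$\lim_{k\to\infty}k\sup_{|\omega|\le1}\|g_k(\omega)\|=\infty.$$

*Moreover, there are a bounded bilinear function on $\ell^2\times\ell^2$ and an initial point for which $\sup_kk\|g_k\|=\infty$. If $C_1+C_2>2r$, there is an initial point for which $\{\tilde x_k\}$ is unbounded.*

*Proof.* Put $G=I-J_A=\omega S(I+\omega S)^{-1}$ and $y_k=\tilde x_{k+1}$. Then $g_{k+1}=Gy_k$, $y_0=x_0$, and

$$(k+r)y_k=k(I-G)y_{k-1}+rx_0-\mathbf CG\sum_{j<k}y_j.$$

The solution of this recursion is

$$y_k=\sum_{n=0}^k\binom kn\xi_n,\qquad\xi_0=x_0,\qquad\xi_n=-\frac{nI+\mathbf C}{n+r}G\xi_{n-1}.$$

This is checked by substitution, using $k\binom{k-1}n=(k-n)\binom kn$, $k\binom{k-1}{n-1}=n\binom kn$ and $\sum_{j<k}\binom j{n-1}=\binom kn$.

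Fix $t\in\mathbb R$ and take $\omega=t/k$. Then $kG\to tS$ and $\|kG\|\le|t|$. Dominated convergence gives

$$kg_{k+1}(t/k)\to\phi(t):=\sum_{n\ge0}\frac{t^{n+1}}{n!}Sw_n,\qquad w_0=x_0,\qquad w_n=-\frac{nI+\mathbf C}{n+r}Sw_{n-1}.$$

The vectors $w_n$ alternate between the two coordinate axes. Writing $C_{(j)}=C_2$ for odd $j$ and $C_{(j)}=C_1$ for even $j$, we obtain

$$\|w_n\|=\prod_{j=1}^n\frac{j+C_{(j)}}{j+r}=\Theta\big(n^{(C_1+C_2)/2-r}\big).$$

Thus both coordinates of $\phi$ are entire of exponential type at most $1$, while $\|\phi^{(n+1)}(0)\|=(n+1)\|w_n\|\to\infty$. By Proposition 3, $\phi$ is unbounded on $\mathbb R$. This proves the first assertion.

Next take $L(u,v)=\sum_j\omega_ju_jv_j$ with $\{\omega_j\}$ dense in $[-1,1]$. By continuity in $\omega$, the linear maps $x_0\mapsto kg_k$ have unbounded norms. The uniform boundedness principle gives the required initial point.

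If $C_1+C_2>2r$, then $\|w_n\|\to\infty$. The same argument then applies to $y_k$, whose limit for $\omega=t/k$ is $\sum_nt^nw_n/n!$. ∎

### 4.2 Non-Zero-Sum Game Example

In a two-player game, player $i$ minimizes a cost $f_i$ that is convex in $x^i$. The game is *monotone* if $A=(\nabla_1f_1,\nabla_2f_2)$ is monotone. As for saddle operators, each block of $A$ is a gradient in its own variable. This is not enough for the blocks to share their damping.

**Theorem 6.** *For $r,C_1,C_2>0$, the following are equivalent:*

1. *$\max\{C_1,C_2\}\le r-1$;*
2. *Algorithm 1 has the accelerated rate on all maximally monotone operators;*
3. *Algorithm 1 has the accelerated rate on monotone games on $\mathbb R^2\times\mathbb R^2$ with quadratic costs.*

*Proof.* To see that 1 implies 2, we apply the Lyapunov function of [1] in each block. With $x^*=0$, let

$$\mathcal E_0(k)=P_k(g_k)+\sum_i\frac{r^2(r-1)}{2C_i}\|z_k^i\|^2\ \ge\ \frac12\|kg_k-rz_k\|^2.$$

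Identities (19) and (21) use only (13). Together with monotonicity they give

$$\mathcal E_0(k+1)-\mathcal E_0(k)\le-\sum_i\Big[(r-1-C_i)k+r^2-\frac{(r+1)(1+C_i)}2\Big]\|g_{k+1}^i\|^2\le0.$$

Lemma 4 with $\lambda_1=\lambda_2=r$ now yields $k^2\|g_k\|^2\le16\,\mathcal E_0(0)$. Clearly 2 implies 3.

Suppose that 1 fails, say $C_2>r-1$. For $\eta>0$ consider the costs

$$f_{1,2}(u,v)=\frac1{2\eta^4}\|u-\eta v\|^2\pm\frac\omega{2\eta}\langle u,Sv\rangle,$$

with the plus sign for $f_1$. The operator of this game is

$$A_\eta(u,v)=\Big(\frac{u-\eta v}{\eta^4}+\frac\omega{2\eta}Sv,\ \ -\frac{u-\eta v}{\eta^3}+\frac\omega{2\eta}Su\Big).$$

It is linear and satisfies $\langle A_\eta x,x\rangle=\eta^{-4}\|u-\eta v\|^2$, so it is monotone.

Let $x=(u,v)=J_{A_\eta}(y)$. Then $\|x\|\le\|y\|$ and $\langle A_\eta x,x\rangle\le\|y\|^2$, so $\|u-\eta v\|\le\eta^2\|y\|$. Adding $\eta$ times the first block of $x+A_\eta x=y$ to the second gives

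$$\eta u+v+\frac\omega2S\Big(v+\frac u\eta\Big)=\eta y^1+y^2.$$

Hence $J_{A_\eta}(y)\to(0,(I+\omega S)^{-1}y^2)$ as $\eta\to0$.

Take $x_0=(0,(1,0))$. For fixed $k$ and $\omega$, the second block of $g_k$ converges as $\eta\to0$ to the residual of (2) for the operator $\omega S$ and $C=C_2$. Theorem 5, with both parameters equal to $C_2$, now shows that 3 fails. ∎

### 4.3 Smooth Zero-Sum Game Example

Let $L$ be convex-concave and differentiable, with a saddle point, and let $A=(\nabla_1L,-\nabla_2L)$ be $\ell$-Lipschitz. The step size is absorbed into $L$. Replace step 2 of Algorithm 1 by

$$x_{k+1/2}=\tilde x_{k+1}-h_k,\qquad x_{k+1}=\tilde x_{k+1}-A(x_{k+1/2}). \tag{30}$$

The choice $h_k=A(x_k)$ gives an extra-gradient method. The choice $h_k=A(x_{k-1/2})$, with $x_{-1/2}=x_0$, gives an optimistic gradient method.

**Corollary 1.** *Let $\ell<1$ in the extra-gradient case and $\ell<1/2$ in the optimistic case. If (4) holds, then $\{x_k\}$ converges weakly to a saddle point and*

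$$\|A(x_k)\|^2\le c\,\mathrm{dist}(x_0,\mathrm{zero}(A))^2/k^2,\qquad c=c(r,C_1,C_2,\ell).$$

*If (4) is strict, then $\|A(x_k)\|^2=o(1/k^2)$.*

*Proof.* Take $g_k=A(x_k)$ and $p_k=A(x_{k-1/2})$. Then $\|g_0\|\le\|x_0-x^*\|$ and

$$\|g_{k+1}-p_{k+1}\|\le\ell\|x_{k+1}-x_{k+1/2}\|=\ell\|p_{k+1}-h_k\|.$$

So (5) holds with $(\sigma_1,\sigma_2)=(\ell^2,0)$ if $h_k=g_k$, and with $\sigma_1=\sigma_2=2\ell^2$ if $h_k=p_k$. Apply Theorems 2–4. ∎

For instance, take $(r,C_1,C_2)=(4,1,4)$. Then $\tilde x^2_{k+1}=x_k^2$, so the second player runs the ordinary constant-step extra-gradient or optimistic gradient method. If both players did so, the worst-case squared gradient norm would be of order $1/k$ [10, 11]. A change made by the first player alone gives both players the optimal order $1/k^2$.

### 4.4 Primal-Dual Hybrid Gradient Example

Let $L(u,v)=f(u)+\langle Ku,v\rangle-h(v)$ have a saddle point, where $f,h$ are closed, proper and convex and $K$ is a bounded linear operator. Rescaling the variables turns step sizes with $\tau_1\tau_2\|K\|^2<1$ into unit step sizes with $\|K\|<1$. Write $x_k=(u_k,v_k)$ and $\tilde u_0=u_0$. Replace step 2 of Algorithm 1 by

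$$\begin{aligned}\bar u_{k+1}&=\tilde u_{k+1}+u_k-\tilde u_k,\\v_{k+1}&=\mathrm{prox}_h(\tilde v_{k+1}+K\bar u_{k+1}),\\u_{k+1}&=\mathrm{prox}_f(\tilde u_{k+1}-K^*v_{k+1}).\end{aligned} \tag{31}$$

**Corollary 2.** *If $\|K\|<1$ and (4) holds, then $\{x_k\}$ converges weakly to a saddle point and*

$$\mathrm{dist}(0,A(x_k))^2\le c\,\mathrm{dist}(x_0,\mathrm{zero}(A))^2/k^2,\qquad c=c(r,C_1,C_2,\|K\|).$$

*If (4) is strict, the left side is $o(1/k^2)$.*

*Proof.* Let $g_0=p_0=0$. The optimality conditions in (31) show that

$$g_{k+1}:=p_{k+1}+\big(0,K(\bar u_{k+1}-u_{k+1})\big)\in A(x_{k+1}).$$

Since $g_k^1=p_k^1$, we have $\bar u_{k+1}-u_{k+1}=p_{k+1}^1-g_k^1$. Hence (5) holds with $(\sigma_1,\sigma_2)=(\|K\|^2,0)$. Apply Theorems 2–4. ∎

For $C_1=r$ and $0<C_2<r-2$, we have $\tilde u_{k+1}=u_k$ and $\bar u_{k+1}=2u_k-u_{k-1}$, with $u_{-1}=u_0$. Then (31) differs from the PDHG of [9] only in the center of the dual proximal step. It attains the $o(1/k^2)$ rate of the fully accelerated PDHG methods in [1, 5] while storing only one additional dual vector. For the linear program of an $n\times n$ transport problem, the vector $z$ has $2n$ entries instead of $n^2+2n$.

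## 5 Conclusion and Discussion

On saddle point problems, the condition $C\le r-1$ of the SPPA has to hold only for the mean of the primal and dual parameters, and this condition is exact. The reason is inequality (8), through which the saddle function passes dissipation between the blocks. In non-zero-sum monotone games the condition is needed in each block. The convergence analysis tolerates the relative errors made by the extra-gradient method, the optimistic gradient method and PDHG.

Several questions remain. On the edge $C_1+C_2=2(r-1)$ we have proved $O(1/k^2)$ and weak convergence, but not $o(1/k^2)$. Corollary 1 treats unconstrained games, and we have not analyzed the usual projected extra-gradient method. One could also let $r$ depend on the block. Finally, our constants are not optimized and we report no numerical experiments, so the best practical split between $C_1$ and $C_2$ is still to be determined.
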